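\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\normal}{\mathsf{N}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\Law}{\mathsf{Law}}
\newcommand{\Err}{\mathsf{Err}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\im}{\mathrm{i}}
\allowdisplaybreaks

\title{One Moment per Nat:\\ A Coding Theorem for Diffusion Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diffusion sampler can take longer steps if the conditional mean of the clean signal is replaced by a random draw that imitates its conditional distribution. This paper shows that mutual information determines how long those steps can be. Suppose that the draw matches $m$ conditional moments, or that it is within about $e^{-m}$ of the conditional distribution in energy distance, a loss used to train such models. For every bounded target in high dimension we prove that, to first order, $I/m$ steps suffice, where $I$ is the mutual information between the target and its final noisy observation. For the energy distance this is the exact threshold for reproducing the diffusion trajectory, target by target and including the constant. For exact moments it is optimal up to a logarithmic factor. The same quantity $I$ is the least total amount of additional randomness that the draws can use. In the worst case over targets, we also find the exact energy threshold when only the final sample has to be correct. The proofs rest on two dimension-free inequalities, one of which extends the soft-covering lemma from random codebooks to arbitrary input distributions.
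\end{abstract}

\section{Introduction}

Each step of a standard diffusion sampler \cite{SD15,HJA20} moves in the direction of an estimate of the clean signal and adds Gaussian noise. The uncertainty in the estimate is discarded, and this is harmless only when the step is short. A natural remedy is to make the estimate random, so that it also reproduces some of that uncertainty. Such \emph{stochastic denoisers} are the basis of several methods for generation in few steps \cite{XKV22,DB25}.

Reeves and Pfister \cite{RP25} analyzed both kinds of sampler by comparing them with a Gaussian observation process. They expressed the error of the standard sampler through the I-MMSE relation. They also showed that matching $m$ conditional moments improves the Kullback--Leibler divergence after $n$ steps from order $n^{-1}$ to order $n^{-m}$. The second result describes very short steps in a fixed dimension. It leaves open how many steps are needed in high dimension, and which property of the target governs that number.

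We show that the governing property is the mutual information, and that it plays the role it has in a coding theorem. A denoiser of order $m$ can reveal $m$ nats about the sample in one step, in any dimension. Conversely, a denoiser that chooses among $e^m$ candidates cannot reveal more.

\subsection{Overview of Main Results}

Let $X\sim\mu$ take values in $\R^d$ and let $Y(t)=tX+W(t)$, where $W$ is an independent standard Brownian motion. The conditional law of $X$ given the observations up to time $t$ depends only on $y=Y(t)$ and equals
\[
P(dx\mid y,t)\propto \exp\{\langle y,x\rangle-\tfrac t2\|x\|^2\}\,\mu(dx).
\]
The function $M(t)=\E\|X-\E[X\mid Y(t)]\|^2$ is non-increasing, and the I-MMSE relation \cite{GSV05} reads
\begin{equation}\label{eq:immse}
I(T)\coloneqq I(X;Y(T))=\frac12\int_0^T M(t)\,dt .
\end{equation}
Information is measured in nats, and $C$ denotes an absolute constant that may change between lines.

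Fix a horizon $T$ and a Markov kernel $Q(\cdot\mid y,t)$. As in \cite{RP25}, we study the sampler
\begin{equation}\label{eq:Z}
Z_k=Z_{k-1}+\delta_k\hat X_k+\sqrt{\delta_k}\,\tilde N_k,\qquad \hat X_k\sim Q(\cdot\mid Z_{k-1},t_{k-1}),\qquad Z_0=0,
\end{equation}
where $t_k=\delta_1+\dots+\delta_k$ and the $\tilde N_k$ are independent standard Gaussian vectors. A \emph{schedule} is a measurable rule that selects $\delta_k>0$ from the first $k-1$ iterates and reaches $t_n=T$ after a bounded number $n$ of steps. It is \emph{deterministic} if it ignores the iterates. Applying the same rule to $Y$ gives the comparison process
\begin{equation}\label{eq:Y}
Y_k\coloneqq Y(t_k)=Y_{k-1}+\delta_kX+\sqrt{\delta_k}\,N_k,
\end{equation}
in which the $N_k$ are independent standard Gaussian vectors, independent of $X$. This process has the law of \eqref{eq:Z} with $Q=P$, and $Y_n/T\sim\mu*\normal(0,T^{-1}\Id)$. We measure the error by the total variation distance
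\[
\Err\coloneqq\TV\big(\Law(Y_1,\dots,Y_n),\Law(Z_1,\dots,Z_n)\big),
\]
and we write $\E[n]$ for the expected number of steps of the comparison process.

We consider two notions of accuracy for $Q$, each required for all $y\in\R^d$ and $t\in[0,T]$.
\begin{itemize}
\item $Q$ has \emph{moment order $m$} if $Q(\cdot\mid y,t)$ and $P(\cdot\mid y,t)$ have the same finite moments of total degree at most $m$. No further condition is placed on the tails of $Q$.
\item $Q$ has \emph{energy order $m$} if $\sqrt T\,\cE\big(P(\cdot\mid y,t),Q(\cdot\mid y,t)\big)\le e^{-m}$. Here
\[
\cE(\alpha,\beta)=2\,\E\|U-V\|-\E\|U-U'\|-\E\|V-V'\|
\]
is the energy distance \cite{SR13} between laws with finite means, with $U,U'\sim\alpha$ and $V,V'\sim\beta$ independent. It is twice the excess risk under the energy score, which can be trained from data \cite{DB25}.
\end{itemize}

\begin{theorem}\label{thm:main}
Fix $T>0$. For each $d$, let $\mu$ be any distribution on $\{x\in\R^d:\|x\|^2\le d\}$ and let $m$ be an even integer. Suppose that $m/\log d\to\infty$ and $m/d\to0$ as $d\to\infty$.
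\begin{enumerate}[label=(\alph*)]
\item There are schedules with
\[
m\,\E[n]\le I(T)+o(d)
\]
for which $\Err\to0$, uniformly over all kernels of moment order $m$ or energy order $m$.
\item For any schedules, and any kernels such that each $Q(\cdot\mid y,t)$ is supported on at most $e^m$ points, $\Err\to0$ implies
\[
m\,\E[n]\ge I(T)-o(d).
\]
\item There are kernels of energy order $m$ for which $\Err\to0$ implies $m\,\E[n]\ge I(T)-o(d)$. There are kernels of moment order $m$ for which it implies $m\log(e+ed/m)\,\E[n]\ge I(T)-o(d)$.
\end{enumerate}
\end{theorem}

\begin{remark}
If $I(T)$ is proportional to $d$, the least expected number of steps that works for every denoiser of energy order $m$ is $(1+o(1))I(T)/m$. No independence, smoothness or concentration is assumed, and the denoising problem may have phase transitions.
\end{remark}

\begin{remark}
The first kernels in (c) have $e^{m+O(\log d)}$ atoms, and (a) applies to them. The bound in (b) is therefore attained to first order. In this regime, $I(T)$ is the total randomness that \eqref{eq:Z} needs in addition to its Gaussian noise.
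\end{remark}

\begin{remark}
For exact moments, (a) and (c) differ by a logarithmic factor. We close this gap up to a factor of four for product targets, but not in general. Throughout, we count steps and do not count the cost of drawing from $Q$.
\end{remark}

Section~\ref{sec:proof} proves Theorem~\ref{thm:main}, and Section~\ref{sec:intuition} interprets it. We also obtain three further results.
\begin{itemize}
\item Theorem~\ref{thm:bound} is a non-asymptotic bound on $\Err$ for any schedule. The dimension does not appear in it.
\item Theorem~\ref{thm:product} shows that, for product targets, the threshold for exact moments has order $I(T)/(m\log(d/m))$.
\item Theorem~\ref{thm:final} concerns the final sample alone. Over targets in the unit ball, the threshold for energy order $m$ is $nm=T/2$. The same holds for exact moments up to a factor $\log T$.
\end{itemize}

\subsection{Background and Related Work}

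The closest result is \cite[Theorem 3]{RP25}, which adapts an argument of Chen and Niles-Weed \cite{CNW22}. If the norms of $X$ and $\hat X_k$ are sub-Gaussian with scale $L$, it bounds the divergence for uniform steps by $c_{d,m}(L^2T)^{m+1}n^{-m}$, with an unspecified constant $c_{d,m}$. Even with $c_{d,m}=1$, this is small only when $n>T\,\E\|X\|^2$, however large $m$ is. Moment comparison bounds for Gaussian mixtures are also central in mixture estimation \cite{WY20}. Comparisons between the energy distance and total variation, with constants that depend on the dimension, appear in \cite{GJPS23}.

For samplers driven by the conditional mean, the number of steps has been bounded in terms of the dimension \cite{BDDD24} and in terms of information \cite{RP25,AB26,W26}. Higher-order schemes and rejection sampling improve the dependence on the accuracy \cite{LC24,CCDR26}. With sufficiently accurate scores, $\tilde O(\sqrt d)$ evaluations produce a correct final sample \cite{CCCLWZ26,WZ26}, which matches the lower bound of \cite{XP26}. Those algorithms do not follow \eqref{eq:Z}, and their guarantees do not cover stochastic denoisers. They also use state-dependent step sizes. The hard target in Theorem~\ref{thm:final} mixes codebooks of many sizes, an idea used in the query lower bounds of \cite{XP26,CCCLWZ26,WZ26}.

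On the information-theoretic side, our results are related to soft covering and channel resolvability \cite{Wy75,HV93,Cu13}. Truncating the information density, as we do in Lemma~\ref{lem:energy}, is standard there, and Lemma~\ref{lem:converse} is an information-spectrum converse in the style of \cite{HV93}. Complex powers of densities are familiar from Hilbert space embeddings of divergences \cite{FT04}. We use them to replace the usual variance calculation over a random codebook.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We begin with two inequalities for a single step. Let $\gamma=\normal(0,\Id)$ and let $\phi_x$ be the density of $\normal(x,\Id)$. In both lemmas, $\alpha$ and $\beta$ are distributions on $\R^d$, the vectors $U\sim\alpha$ and $N\sim\gamma$ are independent, and $\eps\in(0,1)$.

\begin{lemma}\label{lem:energy}
Suppose that $\alpha$ and $\beta$ have finite means. Let $p$ be the density of $\alpha*\gamma$ and let $\imath(x,z)=\log(\phi_x(z)/p(z))$. For every $m\ge1$,
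\[
\TV(\alpha*\gamma,\beta*\gamma)\le\P\big[\imath(U,U+N)>(1-\eps)m\big]+Ce^{-\eps m/3}\Big(1+\sqrt{me^m\cE(\alpha,\beta)}\Big).
\]
\end{lemma}

\begin{proof}
Set $B=(1-2\eps/3)m$ and $\xi=\alpha-\beta$. Define
\[
\psi_x(z)=\frac{\phi_x(z)}{1+e^{\imath(x,z)-B}},
\]
and write $\psi_\alpha,\psi_\beta,\psi_\xi$ for its integrals over $x$. We have $\psi_\alpha\le p$, and $\psi_\beta$ is at most the density of $\beta*\gamma$. Hence
\begin{equation}\label{eq:split}
\TV(\alpha*\gamma,\beta*\gamma)\le\int(p-\psi_\beta)_+\le\int(p-\psi_\alpha)+\|\psi_\xi\|_{L^1}.
\end{equation}
The first term equals $\E[1/(1+e^{B-\imath(U,U+N)})]$, which is at most $\P[\imath(U,U+N)>(1-\eps)m]+e^{-\eps m/3}$.

For the second term, use the Fourier transform
\[
\frac{e^{v/2}}{1+e^v}=\int_\R\frac{e^{\im\omega v}}{2\cosh(\pi\omega)}\,d\omega
\]
with $v=\imath(x,z)-B$. It gives
\[
\psi_x=e^{B/2}\int_\R e^{-\im\omega B}\,p^{1/2-\im\omega}\,\phi_x^{1/2+\im\omega}\,\frac{d\omega}{2\cosh(\pi\omega)}.
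\]
For complex $\lambda$, a Gaussian integral shows that $\int\phi_x^\lambda\phi_{x'}^{1-\lambda}=e^{-\lambda(1-\lambda)\|x-x'\|^2/2}$. When $\lambda=\frac12+\im\omega$, we have $1-\lambda=\bar\lambda$ and $\lambda(1-\lambda)=\frac14+\omega^2$. Therefore
\[
\Big\|\int\phi_x^{1/2+\im\omega}\,\xi(dx)\Big\|_{L^2}=D\big(\tfrac14+\omega^2\big),\qquad
D(s)^2\coloneqq\iint e^{-s\|x-x'\|^2/2}\,\xi(dx)\,\xi(dx').
\]
Since $\|p^{1/2-\im\omega}\|_{L^2}=1$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:psi}
\|\psi_\xi\|_{L^1}\le e^{B/2}\int_0^\infty\frac{D(\frac14+\omega^2)}{\cosh(\pi\omega)}\,d\omega .
\end{equation}
Next, the identity $\sqrt{2\pi}\,\|v\|=\int_0^\infty(1-e^{-s\|v\|^2/2})s^{-3/2}\,ds$ implies that
\[
\int_0^\infty D(s)^2s^{-3/2}\,ds=\sqrt{2\pi}\,\cE(\alpha,\beta).
\]
For $\omega\le e^{-m/2}$ we use $D\le\sqrt2$. For larger $\omega$ we apply Cauchy--Schwarz and substitute $s=\frac14+\omega^2$. The integral in \eqref{eq:psi} is then at most
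\[
\sqrt2\,e^{-m/2}+\big(\sqrt{2\pi}\,\cE(\alpha,\beta)\big)^{1/2}\bigg(\int_{e^{-m/2}}^\infty\frac{(\frac14+\omega^2)^{3/2}}{2\omega\cosh^2(\pi\omega)}\,d\omega\bigg)^{1/2}
\le\sqrt2\,e^{-m/2}+C\sqrt{m\,\cE(\alpha,\beta)}.
\]
The result follows from \eqref{eq:split} and $e^{B/2}=e^{m/2}e^{-\eps m/3}$.
\end{proof}

The next lemma has the same threshold, with $\|U\|^2/2$ in place of the information density. Its proof traps a smoothed test function between two polynomials. The constant in the threshold comes from multiplying by a Gaussian factor before truncating the Taylor series.

\begin{lemma}\label{lem:moment}
Let $m\ge2$ be even, and suppose that $\alpha$ and $\beta$ have the same finite moments up to degree $m$. With $a=\|U\|^2/2$,
\[
\TV(\alpha*\gamma,\beta*\gamma)\le\frac{10}{\eps}e^{-\eps^2m/16}+3\,\E\Big[(8a/m)^{m/2}\,\one\{a>(1-\eps)m\}\Big].
\]
\end{lemma}

\begin{proof}
Fix a measurable $g\colon\R^d\to[-1,1]$ and let $u(x)=\E[g(x+N)]$. Set $A=(1-\eps/2)m$ and $R=\sqrt{2A}$. Consider the entire function
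\[
\Phi_x(\lambda)=e^{(\lambda^2-1)A/2}\,\E\big[g(N)\,e^{\lambda\langle x,N\rangle-\lambda^2\|x\|^2/2}\big]=\sum_{j\ge0}h_j(x)\lambda^j .
\]
Then $\Phi_x(1)=u(x)$, and $h_j$ is a real polynomial of degree at most $j$. The expectation has modulus at most $e^{(\operatorname{Im}\lambda)^2\|x\|^2/2}$. For $\|x\|\le R$, it follows that
\[
|\Phi_x(\lambda)|\le e^{(|\lambda|^2-1)A/2}.
\]
Cauchy's estimate on the circle $|\lambda|^2=m/A$ gives $|h_j(x)|\le e^{(m-A)/2}(A/m)^{j/2}$. Thus $h=h_0+\dots+h_m$ satisfies
\[
|u(x)-h(x)|\le\frac{\big((1-\eps/2)e^{\eps/2}\big)^{m/2}}{1-\sqrt{1-\eps/2}}\le\frac4\eps e^{-\eps^2m/16}\eqqcolon\eta,\qquad\|x\|\le R.
\]
We may assume that $\eta\le1$, because otherwise the lemma is trivial.

Let $\mathsf T_m$ be the Chebyshev polynomial of degree $m$. A polynomial of degree at most $m$ that is bounded by one on $[-1,1]$ is bounded in absolute value by $\mathsf T_m(s)$ at every $s\ge1$. Since $|h|\le2$ on the ball of radius $R$, restricting to lines through the origin gives $|u(x)-h(x)|\le3\mathsf T_m(\|x\|/R)$ for $\|x\|\ge R$.

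Put $r=\sqrt{2(1-\eps)m}$ and $\theta=r/R$, so that $\theta^m\le e^{-\eps m/4}$. The roots of $\mathsf T_m$ are symmetric and lie in $(-1,1)$, so $\mathsf T_m(s)/s^m$ increases on $[1,\infty)$. Consequently $\mathsf T_m(\|x\|/R)\le\theta^m\mathsf T_m(\|x\|/r)$ for $\|x\|\ge R$. Because $\mathsf T_m\ge-1$ on $\R$, we conclude that
\[
|u(x)-h(x)|\le G(x)\coloneqq\eta+3\theta^m\big(1+\mathsf T_m(\|x\|/r)\big)\qquad\text{for all }x\in\R^d .
\]
As $m$ is even, $G$ is a polynomial of degree $m$. Both $h$ and $G$ therefore have the same integral under $\alpha$ as under $\beta$, and $|\int u\,d\alpha-\int u\,d\beta|\le2\int G\,d\alpha$. Taking the supremum over $g$ bounds the total variation distance by $\int G\,d\alpha$.

Finally, $G(x)\le\eta+6\theta^m$ for $\|x\|\le r$. For $\|x\|>r$, the inequalities $1+\mathsf T_m(s)\le(2s)^m$ for $s\ge1$ and $R^2\ge m$ give $G(x)\le\eta+3(4\|x\|^2/m)^{m/2}$.
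\end{proof}

To apply these lemmas along the trajectory, let $c_k\in\R^d$ be any function of $Y_1,\dots,Y_{k-1}$. Write $P_k=P(\cdot\mid Y_k,t_k)$ and $Q_k=Q(\cdot\mid Y_k,t_k)$, and define
\[
\imath_k=\log\frac{dP_k}{dP_{k-1}}(X),\qquad a_k=\frac{\delta_k}2\|X-c_k\|^2,\qquad \cE_k=\sqrt{\delta_k}\,\cE(P_{k-1},Q_{k-1}).
\]

\begin{theorem}\label{thm:bound}
Let $m\ge2$ be even and let $\eps\in(0,1)$. For every schedule, and every target and kernel with finite means,
\begin{equation}\label{eq:boundE}
\Err\le\E\sum_{k=1}^n\Big[\one\{\imath_k>(1-\eps)m\}+Ce^{-\eps m/3}\big(1+\sqrt{me^m\cE_k}\big)\Big].
\end{equation}
If the kernel has moment order $m$, then
\begin{equation}\label{eq:boundM}
\Err\le\E\sum_{k=1}^n\Big[3(8a_k/m)^{m/2}\,\one\{a_k>(1-\eps)m\}+\frac{10}\eps e^{-\eps^2m/16}\Big].
\end{equation}
\end{theorem}

\begin{proof}
Couple the two processes maximally at each step for as long as they agree. This bounds $\Err$ by the expected sum, along the comparison process, of the total variation distances between the transition laws. Given the past, the normalized increment
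\[
V_k=(Y_k-Y_{k-1}-\delta_kc_k)/\sqrt{\delta_k}
\]
has law $\alpha*\gamma$, where $\alpha$ is the image of $P_{k-1}$ under $x\mapsto\sqrt{\delta_k}(x-c_k)$. For the sampler, $\alpha$ is replaced by the image $\beta$ of $Q_{k-1}$. This affine map preserves the matching of moments, and $\cE(\alpha,\beta)=\cE_k$. By Bayes' rule, the information density in Lemma~\ref{lem:energy} equals $\imath_k$. The two lemmas now give the two bounds.
\end{proof}

A bound on $a_k$ also controls $\imath_k$. If $p_k$ is the conditional density of $V_k$ given the past, then
\[
\imath_k=a_k+\sqrt{\delta_k}\langle X-c_k,N_k\rangle+\log\frac{\phi_0(V_k)}{p_k(V_k)}.
\]
Given $X$ and the past, the middle term is $\normal(0,2a_k)$. By Markov's inequality, the last term exceeds $\eps m/2$ with probability at most $e^{-\eps m/2}$. Hence, whenever step $k$ is taken,
\begin{equation}\label{eq:tail}
\P\big[\imath_k>(1-\eps)m,\ a_k\le(1-2\eps)m\ \big|\ Y_1,\dots,Y_{k-1}\big]\le2e^{-\eps^2m/16}.
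\end{equation}

For a general target, the squared estimation error need not be close to its mean. However, it can be measured from the length of the next increment of $Y$, and the schedule below uses this measurement.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Fix $\eps\in(0,1/4)$. Let $J=\lceil T/\eps\rceil$, $\tau=T/J$ and $s_j=j\tau$. For $1\le j<J$, define
\[
c^{(j)}=\E[X\mid Y(s_{j-1})],\qquad
\hat r_j=\frac{\|Y(s_j)-Y(s_{j-1})-\tau c^{(j)}\|^2-\tau d}{\tau^2},
\]
and let $\rho_j$ be $\hat r_j+\eps d$ clipped to $[\eps d,4d]$. Set $c^{(0)}=0$ and $\rho_0=4d$. The schedule divides $[s_j,s_{j+1}]$ into
\[
n_j=\Big\lceil\frac{\tau\rho_j}{2(1-2\eps)m}\Big\rceil
\]
equal steps. This number is a function of the iterates up to time $s_j$, and $n=O(d)$ on every trajectory. We take $c_k=c^{(j)}$ for all steps in this interval.

Let $r_j=\|X-c^{(j)}\|^2\le4d$. For $j\ge1$,
\[
\hat r_j-r_j=\frac{2\langle X-c^{(j)},G_j\rangle}{\sqrt\tau}+\frac{\|G_j\|^2-d}\tau,
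\]
where $G_j=(W(s_j)-W(s_{j-1}))/\sqrt\tau$ is standard Gaussian and independent of $(X,c^{(j)})$. By Gaussian and chi-square tail bounds, $|\hat r_j-r_j|\le\eps d$ for all $1\le j<J$ outside an event of probability $e^{-\Omega(d)}$. The implied constant depends only on $\eps$ and $T$.

Outside that event, $r_0\le\rho_0$ and $r_j\le\rho_j\le r_j+2\eps d$ for $j\ge1$, so $a_k\le(1-2\eps)m$ at every step. On that event we still have $a_k\le4m/\eps$, so $(8a_k/m)^{m/2}\le(32/\eps)^{m/2}=e^{o(d)}$. Since $m/\log d\to\infty$, the right side of \eqref{eq:boundM} tends to zero. For a kernel of energy order $m$ we have $\cE_k\le e^{-m}$, and \eqref{eq:tail} shows that the right side of \eqref{eq:boundE} tends to zero. Both bounds are uniform over the kernel.

It remains to count the steps. We have $\E[r_j]=M(s_{j-1})$ for $j\ge1$. Monotonicity of $M$ and \eqref{eq:immse} give $\tau\sum_{j=1}^{J-1}M(s_{j-1})\le\tau d+2I(T)$. Therefore
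\[
2(1-2\eps)\,m\,(\E[n]-J)\le\tau\sum_{j=0}^{J-1}\E[\rho_j]\le2I(T)+(5+2T)\eps d+o(1).
\]
Now $I(T)\le Td/2$ and $Jm=o(d)$. Letting $\eps$ tend to zero sufficiently slowly with $d$ proves the claim.
\end{proof}

For the converse, let $\imath=\sum_{k\le n}\imath_k=\log(dP_n/d\mu)(X)$. This variable depends only on $(X,Y(T))$, and $\E[\imath]=I(T)$ for every schedule.

\begin{lemma}\label{lem:converse}
Suppose that each $Q(\cdot\mid y,t)$ is supported on at most $e^b$ points. For every schedule and all $v,n_0>0$,
\[
\P[\imath\ge bn+4v,\ n\le n_0]\le\Err+2e^{-v}+n_0d/v^2 .
\]
\end{lemma}

\begin{proof}
Write $\mathbf Y$ and $\mathbf Z$ for the two trajectories. Let $p$ and $q$ be their densities with respect to Lebesgue measure on the disjoint union of the spaces $(\R^d)^n$. Both $n$ and $\Lambda=\frac d2\sum_{k\le n}\log(2\pi e\delta_k)$ are functions of the trajectory. Define $S_j=\frac12\sum_{k\le j}(\|N_k\|^2-d)$, continuing the noise sequence independently after step $n$, and define $\tilde S_j$ in the same way from $\tilde N_k$. By Kolmogorov's inequality, each of $\max_{j\le n_0}|S_j|$ and $\max_{j\le n_0}|\tilde S_j|$ exceeds $v$ with probability at most $n_0d/(2v^2)$.

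The conditional density of $\mathbf Y$ given $X$, evaluated at $\mathbf Y$, is $e^{-\Lambda-S_n}$. Thus $-\log p(\mathbf Y)=\imath+\Lambda+S_n$. With $F=\{n\le n_0,\ -\log p\ge\Lambda+bn+3v\}$, this gives
\[
\P[\imath\ge bn+4v,\ n\le n_0]\le\P[\mathbf Y\in F]+n_0d/(2v^2).
\]
For the sampler, let $\pi_k$ be the mass that $Q(\cdot\mid Z_{k-1},t_{k-1})$ assigns to $\hat X_k$. Keeping one term in each Gaussian mixture gives $q(\mathbf Z)\ge e^{-\Lambda-\tilde S_n}\prod_{k\le n}\pi_k$. The conditional mean of $1/\pi_k$ is at most $e^b$. Hence $\E\prod_{k\le n}(e^{-b}/\pi_k)\le1$, and $\prod_{k\le n}\pi_k\ge e^{-bn-v}$ with probability at least $1-e^{-v}$. It follows that $F'=\{n\le n_0,\ -\log q>\Lambda+bn+2v\}$ satisfies
\[
\P[\mathbf Y\in F']\le\Err+\P[\mathbf Z\in F']\le\Err+e^{-v}+n_0d/(2v^2).
\]
On $F\setminus F'$ we have $p\le e^{-v}q$, so $\P[\mathbf Y\in F\setminus F']\le e^{-v}$. Adding these bounds proves the lemma.
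\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
Consider kernels supported on at most $e^b$ points, where $b\to\infty$, and suppose that $\Err\to0$. We claim that
\begin{equation}\label{eq:conv}
b\,\E[n]\ge I(T)-o(d).
\end{equation}
We may restrict to those $d$ for which $b\,\E[n]\le I(T)$, so that $\E[n]=o(d)$. Apply Lemma~\ref{lem:converse} with $v=\eps d$ and $n_0=\sqrt{d\,\E[n]}$. Since $n_0=o(d)$ and $\P[n>n_0]\to0$, we find that $(\imath-bn)_+/d\to0$ in probability. The formula for the conditional law gives $|\imath|\le2\sqrt d\,\|Y(T)\|+Td/2$, so $\E[\imath^2]=O(d^2)$. By uniform integrability, $\E(\imath-bn)_+=o(d)$. This proves \eqref{eq:conv}, and (b) is the case $b=m$.

For (c), note that the empirical measure of $K$ independent draws from a law $\alpha$ on the ball has expected energy distance $\E\|U-U'\|/K\le2\sqrt d/K$ from $\alpha$. Energy order $m$ is therefore attainable at every $(y,t)$ with $K=\lceil2\sqrt{Td}\,e^m\rceil$ points, and $\log K\le(1+o(1))m$. By Tchakaloff's theorem \cite{Tc57}, a compactly supported law has the same moments up to degree $m$ as a law on at most $\binom{d+m}m\le(e+ed/m)^m$ points of its support. In both cases the admissible points and weights form a nonempty compact set whose graph over $(y,t)$ is closed, so they can be selected measurably. Applying \eqref{eq:conv} to these two kernels completes the proof.
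\end{proof}

\section{The Threshold: Intuition and Connections}\label{sec:intuition}

Take a deterministic schedule and let $c_k=\E[X\mid Y_{k-1}]$. Then
\[
\E[a_k]=\frac{\delta_k}2M(t_{k-1}),\qquad\E[\imath_k]=\frac12\int_{t_{k-1}}^{t_k}M(t)\,dt .
\]
These are the areas of a rectangle over the curve $M/2$ and of the slice beneath that curve. It is shown in \cite{RP25} that their differences add up to the divergence of the conditional-mean sampler. For a stochastic denoiser, Theorem~\ref{thm:bound} compares the areas themselves with $m$. A step is nearly exact as long as its random area stays below $m$. This suggests cutting the region under the curve into slices of equal area, which is the schedule proposed on other grounds in \cite{SHA25}.

The same principle covers a bounded number of steps. Suppose that $X$ has i.i.d.\ non-constant coordinates in $[-1,1]$, so that $I(T)=dI_1$. Fix $n$, let $m/d\to R>0$, and choose $t_k$ with $I(t_k)=kI(T)/n$. If $nR>I_1$, then \eqref{eq:boundE} and the law of large numbers give $\Err\to0$ for every kernel of energy order $m$. If $nR<I_1$, then Lemma~\ref{lem:converse} gives $\Err\to1$ for the finitely supported kernel of energy order $m$ constructed above, under every schedule with $n$ steps.

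\subsection{Connection with Soft Covering}

The soft-covering lemma states that $K$ independent draws from $\alpha$, passed through a channel, reproduce the output distribution once $\log K$ exceeds the typical values of the information density \cite{Wy75,HV93,Cu13}. For the Gaussian channel, taking $\beta$ to be the empirical measure in Lemma~\ref{lem:energy} recovers this statement at the optimal rate. The lemma shows that independence matters only because it makes the energy distance of order $1/K$. Any input distribution with that energy distance will do, including a deterministic codebook or the output of a neural network.

\subsection{Connection with Distributional Diffusion Models}

The energy score of a prediction $\beta$ at an outcome $x$ is $\E\|V-x\|-\frac12\E\|V-V'\|$, with $V,V'\sim\beta$ independent. Distributional diffusion models \cite{DB25} train $Q$ by minimizing scores of this type on pairs $(X,Y(t))$. For a deterministic schedule, Jensen's inequality allows $\cE_k$ in \eqref{eq:boundE} to be replaced by its mean, which is $2\sqrt{\delta_k}$ times the excess population loss at time $t_{k-1}$. Accuracy is thus needed only on average over the training distribution.

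The converse limits what this loss can certify. The number of nats that one step is guaranteed to handle is the logarithm of the inverse excess loss. A worst-case guarantee for a few steps therefore requires a loss that is exponentially small in the information.

\section{Additional Results}

\subsection{Exact Moments for Product Targets}

When the distance between two conditional draws is concentrated, each exact moment is worth more than one nat. The next result shows that the logarithm in Theorem~\ref{thm:main}(c) cannot be removed.

\begin{theorem}\label{thm:product}
In the setting of Theorem~\ref{thm:main}, suppose that the coordinates of $X$ are i.i.d.\ with a fixed non-degenerate law on $[-1,1]$. There are schedules with
\[
m\log(d/m)\,\E[n]\le(4+o(1))\,I(T)
\]
for which $\Err\to0$, uniformly over kernels of moment order $m$.
\end{theorem}

\begin{proof}
Let $\ell=2\lfloor m/4\rfloor$ and let $h$ be the Taylor polynomial of $\sqrt{1+v}$ at zero of degree $\ell-1$. Then $|\sqrt{1+v}-h(v)|\le v^\ell$ for all $v\ge-1$. For $|v|\le1$ this follows from $\sum_{j\ge1}|\binom{1/2}j|=1$, and for $v>1$ it follows from the Lagrange remainder.

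Let $\alpha=P(\cdot\mid y,t)$ and $\beta=Q(\cdot\mid y,t)$. Put $S=\E\|U-U'\|^2\le4d$ and $v(x,x')=\|x-x'\|^2/S-1$. The polynomials $h(v)$ and $v^\ell$ have degree at most $m$ in each of $x$ and $x'$. Each therefore has the same integral under $\alpha\otimes\alpha$, $\alpha\otimes\beta$ and $\beta\otimes\beta$. Since $\|x-x'\|=\sqrt S\sqrt{1+v}$, we obtain
\[
\cE(\alpha,\beta)\le4\sqrt S\;\E\big[v(U,U')^\ell\big]\le8\sqrt d\,\big(Cmd/S^2\big)^{\ell/2}.
\]
The last step is Hoeffding's inequality, which applies because $\alpha$ is a product measure on $[-1,1]^d$.

At $y=Y(t)$, the quantity $S$ is a sum of $d$ bounded i.i.d.\ terms and has mean $2M(t)\ge2M(T)$. Here $M(T)/d$ is a positive constant. Thus $S\ge M(T)$ except with probability $e^{-\Omega(d)}$, uniformly in $t\le T$. When $S\ge M(T)$, we have $\sqrt T\,\cE(\alpha,\beta)\le e^{-m'}$ for a deterministic even integer $m'=(\frac14-o(1))\,m\log(d/m)$. Note that $m'/\log d\to\infty$ and $m'/d\to0$.

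Use the schedule from the proof of Theorem~\ref{thm:main}(a), with $m'$ in place of $m$. Its times lie in a deterministic set of polynomial size. By a union bound, $\cE_k\le e^{-m'}$ at all steps, except with probability $e^{-\Omega(d)}$. Matching of second moments always gives $\cE_k\le4\sqrt{Td}$, so the exceptional event contributes $e^{o(d)-\Omega(d)}$ to \eqref{eq:boundE}. The rest of that proof is unchanged and gives $m'\,\E[n]\le I(T)+o(d)$. Since $I(T)$ is proportional to $d$, the result follows.
\end{proof}

\subsection{A Threshold for the Final Sample}

A sampler can produce a correct final sample from an incorrect trajectory. The next theorem shows that this does not help in the worst case. We rescale so that the target lies in the unit ball, where $I(T)\le T/2$ in every dimension.

\begin{theorem}\label{thm:final}
Let $T\to\infty$ and let $m$ be even, with $m/\log T\to\infty$.
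\begin{enumerate}[label=(\alph*)]
\item Fix $\eps>0$ and take $n=\lceil(1+\eps)T/(2m)\rceil$ equal steps. Then $\Err\to0$, uniformly over all dimensions, all targets in the unit ball, and all kernels of moment order $m$ or energy order $m$.
\item There is a target on the unit sphere in dimension $\lceil3T^3\rceil$ with the following property. For every deterministic schedule with $n$ steps, some kernel of energy order $m$ has
\[
\TV\big(\Law(Y_n),\Law(Z_n)\big)\ge1-\frac{2nm}T-o(1),
\]
and some kernel of moment order $m$ satisfies the same bound with $4m\log T$ in place of $m$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), take $c_k=0$, so that $a_k\le m/(1+\eps)$. Apply Theorem~\ref{thm:bound} and \eqref{eq:tail} with $\eps/(2+2\eps)$ in place of $\eps$. The error is at most $ne^{-\Omega(m)}$, which tends to zero. Part (b) is proved in Appendix~\ref{sec:final}.
\end{proof}

\begin{remark}
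In the proof of (b), the sample is usually decided in a single step, by drawing a point whose conditional probability was very small. The kernel can move the mass of such points to a rare subset without violating its accuracy requirement. Later steps then preserve the wrong choice.
\end{remark}

\appendix

\section{Converse for the Final Sample}\label{sec:final}

We prove Theorem~\ref{thm:final}(b). Let $d=\lceil3T^3\rceil$. Set $b=m+4\log T$ in the energy case, and $b=m\log(d+1)+5\log T$ in the moment case. In the latter case $b\le4m\log T$ for large $T$. We will construct a kernel for which the distance between the final samples is at least $1-2nb/T-o(1)$. We may assume that $nb\le T$, since otherwise both this bound and the theorem's bound are trivial. In particular $n\log T=o(T)$, so this bound implies the theorem.

\paragraph{The target.}
Let $H=\lfloor T/2\rfloor$. For $\ell=1,\dots,H$, take a codebook of $\lceil e^\ell\rceil$ unit vectors, so that any two of the vectors, from the same or different codebooks, have inner product at most $1/T$. There are at most $3e^{T/2}$ vectors in total. Normalized random sign vectors have this property with positive probability, because each pair fails with probability at most $e^{-d/(2T^2)}\le e^{-3T/2}$. The target $\mu$ chooses $\ell$ uniformly and then chooses a uniform vector from codebook $\ell$.

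Write $w_k(x)=P(\{x\}\mid Y_k,t_k)$, and use the same notation along the sampler. Put $u=2\log T$ and $\eta=4e^{-u}$. Given the current state $y$ at time $t_{k-1}$, let $A_k$ be the set of atoms $x$ such that
\[
P(\{x\}\mid y,t_{k-1})\le e^{-b}\qquad\text{and}\qquad\E\big[P(\{x\}\mid y+\delta_kx+\sqrt{\delta_k}N,\,t_k)\big]\ge1-\eta .
\]
These atoms are unlikely now, but become nearly certain if they are drawn.

\paragraph{The sample is usually decided in one step.}
We claim that, for the comparison process,
\begin{equation}\label{eq:jump}
\P[X\in A_k\text{ for some }k]\ge1-2nb/T-o(1).
\end{equation}
Define
\[
D_k=\log\mu(\{X\})+\langle X,Y_k\rangle-\frac{t_k}2,\qquad R_k=\sum_{x\ne X}\mu(\{x\})\,e^{\langle x,Y_k\rangle-t_k/2},\qquad L_k=e^{D_k}+R_k,
\]
so that $w_k(X)=e^{D_k}/L_k$. We have $D_k=D_{k-1}+\delta_k/2+\sqrt{\delta_k}\,g_k$, where the $g_k=\langle X,N_k\rangle$ are independent standard normal variables, independent of $X$. The bound on inner products gives
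\[
\E[R_k\mid X,Y_1,\dots,Y_{k-1}]\le e^{\delta_k/T}R_{k-1},
\]
and so $\E[R_k]\le e$. Also $\E[1/L_k]=1$, because $L_k$ is the likelihood ratio of $Y_k$ against pure noise. Thus, with probability $1-O(ne^{-u})=1-o(1)$,
\begin{equation}\label{eq:typical}
R_k\le e^u,\qquad L_k\ge e^{-u},\qquad|g_k|\le\sqrt{2u}\qquad\text{for all }k.
\end{equation}

The variable $-\log\mu(\{X\})-\log H$ lies in $[\ell,\ell+1]$, where $\ell$ is uniform on $\{1,\dots,H\}$. Since $D_n=\log\mu(\{X\})+T/2+O_{\P}(\sqrt T)$, we have $D_n\ge0$ with probability $1-o(1)$. Moreover, each $D_k$ falls in a given interval of length $\lambda$ with probability at most $(\lambda+2)/H$, as is seen by conditioning on $g_1,\dots,g_n$. Using $\sum_k\sqrt{\delta_k}\le\sqrt{nT}$, the probability that
\begin{equation}\label{eq:near}
D_{k-1}\in[-b-u,0]\qquad\text{or}\qquad D_k\in\big[0,\,2u+2\sqrt{2u\delta_k}\,\big]
\end{equation}
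for some $1\le k\le n$ is at most $\big(n(b+3u+4)+2\sqrt{2unT}\big)/H=2nb/T+o(1)$.

Suppose that \eqref{eq:typical} holds, that $D_n\ge0$, and that \eqref{eq:near} never occurs. Let $k$ be the first index with $D_k\ge0$, noting that $D_0<0$. Then $D_{k-1}<-b-u$, so $w_{k-1}(X)\le e^{-b}$. We also have
\[
D_{k-1}+\delta_k/2\ge2u+\sqrt{2u\delta_k}\qquad\text{and}\qquad R_{k-1}\le e^u .
\]
These two conditions involve only $(X,Y_{k-1})$. From any state that satisfies them, take a step with fresh noise. Since $1-w_k(X)\le\one\{D_k<2u\}+e^{-2u}R_k$, the mean of $1-w_k(X)$ after this step is at most $e^{-u}+e^{1-u}\le\eta$. Hence $X\in A_k$, which proves \eqref{eq:jump}.

We next transfer \eqref{eq:jump} to the draws $X_k$ of the exact sampler, that is, \eqref{eq:Z} with $Q=P$. By Bayes' rule, these draws are independent given the trajectory, and $X_k$ has law $w_k$. We may therefore construct them on the same space as $(X,Y)$, conditionally independent of $X$ given the trajectory. Then
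\[
\P[X\in A_k,\ X_k\ne X]=\E\big[\one\{X\in A_k\}(1-w_k(X))\big]\le\eta .
\]
Since $n\eta\to0$, it follows that
\begin{equation}\label{eq:jump2}
\P[X_k\in A_k\text{ for some }k]\ge1-2nb/T-o(1).
\end{equation}

\paragraph{The kernel.}
Mark each atom independently with probability $1/T$, and let $\mathcal M$ be the marked set. Fix $k$ and $y$, and let $\nu$ be the restriction of $P(\cdot\mid y,t_{k-1})$ to $A_k$. We set $Q=P-\nu+\nu'$, where $\nu'$ is a nonnegative measure on $A_k$ with the same total mass as $\nu$. At times outside the schedule we set $Q=P$. We will choose $\nu'$ so that $Q$ always has the required order and, uniformly in $k$ and $y$,
\begin{equation}\label{eq:unmarked}
\E[\nu'(\mathcal M^c)]=o(1/T),
\end{equation}
where the expectation is over the marks.

\emph{Energy case.} On the unit sphere, $2-\|x-x'\|=\|x\|+\|x'\|-\|x-x'\|$ is a positive semidefinite kernel. Let $\|\cdot\|_*$ be the associated seminorm on signed measures, so that $\cE(P,Q)=\|\nu'-\nu\|_*^2$. The signed measure $\xi=T\nu\one_{\mathcal M}-\nu$ has independent mean-zero weights whose variances sum to at most $Te^{-b}$. Hence $\E\|\xi\|_*^2\le2Te^{-b}$ and $\E[\xi(A_k)^2]\le Te^{-b}$.

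Obtain $\nu'$ from $T\nu\one_{\mathcal M}$ by scaling it down if its mass is too large, or by adding a multiple of $\nu$ if its mass is too small. The correction has seminorm at most $\sqrt2\,|\xi(A_k)|$. Thus $\E\|\nu'-\nu\|_*^2\le8Te^{-b}$ and $\E[\nu'(\mathcal M^c)]\le T^{-3/2}$. If $\sqrt T\,\|\nu'-\nu\|_*^2>e^{-m}$, use $\nu'=\nu$ instead. This happens with probability at most $8T^{-5/2}$, so \eqref{eq:unmarked} holds.

\emph{Moment case.} Among nonnegative measures on $A_k$ with the same moments as $\nu$ up to degree $m$, let $\nu'$ maximize the marked mass, breaking ties by least Euclidean norm. By linear programming duality, $\nu'(\mathcal M)=\int h\,d\nu$ for some polynomial $h$ of degree at most $m$ with $h\ge\one_{\mathcal M}$ on $A_k$. Consequently
\[
\nu'(\mathcal M^c)\le\nu(\{h<1\}),
\]
and $\{h<1\}\cap A_k$ contains no marked atom.

The polynomials of degree at most $m$ form a space of dimension at most $K=(d+1)^m$. By the Sauer--Shelah lemma, at most $(|A_k|+1)^K\le e^{TK}$ subsets of $A_k$ have the form $\{h<1\}\cap A_k$. A subset of $\nu$-mass above $T^{-2}$ has at least $T^{-2}e^b=T^3K$ atoms, so it avoids $\mathcal M$ with probability at most $e^{-T^2K}$. A union bound gives $\E[\nu'(\mathcal M^c)]\le T^{-2}+e^{TK-T^2K}$, which implies \eqref{eq:unmarked}.

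\paragraph{The final sample.}
Couple the sampler with kernel $Q$ to the exact sampler until the first step $k$ with $X_k\in A_k$. At that step the former draws an atom $x$ from the normalization of $\nu'$. The trajectory before this step does not depend on the marks. By \eqref{eq:jump2}, \eqref{eq:unmarked} and $n\le T$, such a step occurs and $x$ is marked with probability at least $1-2nb/T-o(1)$.

Condition on the marks, the past and $x$. Since $x\in A_k$, we have $\E[1-w_k(x)]\le\eta$ at the new state $Z_k$. Start another exact sampler from $(Z_k,t_k)$ and couple it to the sampler with kernel $Q$ in the same way. Along the exact sampler, $w_j(x)$ is a martingale. If $w_{j-1}(x)>1/2$, then $x\notin A_j$. In all cases, therefore, $w_{j-1}(A_j)\le2(1-w_{j-1}(x))$. The two samplers separate with probability at most $2n\eta$, and the exact one ends with $w_n(x)\le1/2$ with probability at most $2\eta$.

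Let $F=\{y:P(\mathcal M\mid y,T)>1/2\}$. Averaged over the marks, we have shown that $\P[Z_n\in F]\ge1-2nb/T-o(1)$. Markov's inequality gives $\P[Y_n\in F]\le2\,\E[\mu(\mathcal M)]=2/T$. For some choice of the marks, the difference between these two probabilities is at least its average. This completes the proof. \qed

\begin{thebibliography}{99}\small

\bibitem{AB26} A.~Aghapour and E.~Bayraktar, ``Why diffusion sampling can ignore ambient dimension: Rate-distortion bounds in KL and TV,'' arXiv:2605.07969, 2026.

\bibitem{BDDD24} J.~Benton, V.~De~Bortoli, A.~Doucet, and G.~Deligiannidis, ``Nearly $d$-linear convergence bounds for diffusion models via stochastic localization,'' in \emph{ICLR}, 2024.

\bibitem{CCCLWZ26} F.~Chen, S.~Chen, S.~Chewi, J.~Lu, L.~Wang, and M.~S. Zhang, ``Settling the query complexity of diffusion model sampling,'' arXiv:2612.31494, 2026.

\bibitem{CCDR26} F.~Chen, S.~Chewi, C.~Daskalakis, and A.~Rakhlin, ``High-accuracy sampling for diffusion models and log-concave distributions,'' arXiv:2602.01338, 2026.

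\bibitem{CNW22} H.-B. Chen and J.~Niles-Weed, ``Asymptotics of smoothed Wasserstein distances,'' \emph{Potential Analysis}, 2022.

\bibitem{Cu13} P.~Cuff, ``Distributed channel synthesis,'' \emph{IEEE Trans. Inf. Theory}, 2013.

\bibitem{DB25} V.~De~Bortoli, A.~Galashov, J.~S. Guntupalli, G.~Zhou, K.~Murphy, A.~Gretton, and A.~Doucet, ``Distributional diffusion models with scoring rules,'' in \emph{ICML}, 2025.

\bibitem{FT04} B.~Fuglede and F.~Tops{\o}e, ``Jensen--Shannon divergence and Hilbert space embedding,'' in \emph{ISIT}, 2004.

\bibitem{GJPS23} P.~R. Gerber, T.~Jiang, Y.~Polyanskiy, and R.~Sun, ``Density estimation using the perceptron,'' preprint, 2023.

\bibitem{GSV05} D.~Guo, S.~Shamai, and S.~Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, 2005.

\bibitem{HV93} T.~S. Han and S.~Verd\'u, ``Approximation theory of output statistics,'' \emph{IEEE Trans. Inf. Theory}, 1993.

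\bibitem{HJA20} J.~Ho, A.~Jain, and P.~Abbeel, ``Denoising diffusion probabilistic models,'' in \emph{NeurIPS}, 2020.

\bibitem{LC24} G.~Li and C.~Cai, ``Provable acceleration for diffusion models under minimal assumptions,'' preprint, 2024.

\bibitem{RP25} G.~Reeves and H.~D. Pfister, ``Information-theoretic proofs for diffusion sampling,'' arXiv:2502.02305, 2025.

\bibitem{SD15} J.~Sohl-Dickstein, E.~Weiss, N.~Maheswaranathan, and S.~Ganguli, ``Deep unsupervised learning using nonequilibrium thermodynamics,'' in \emph{ICML}, 2015.

\bibitem{SHA25} D.~Stan\v{c}evi\'c, F.~Handke, and L.~Ambrogioni, ``Entropic time schedulers for generative diffusion models,'' preprint, 2025.

\bibitem{SR13} G.~J. Sz\'ekely and M.~L. Rizzo, ``Energy statistics: A class of statistics based on distances,'' \emph{J. Statist. Plann. Inference}, 2013.

\bibitem{Tc57} V.~Tchakaloff, ``Formules de cubatures m\'ecaniques \`a coefficients non n\'egatifs,'' \emph{Bull. Sci. Math.}, 1957.

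\bibitem{W26} M.~J. Wainwright, ``Denoising growth complexity: Data geometry and certified schedules for diffusion sampling,'' arXiv:2607.26285, 2026.

\bibitem{WZ26} S.~Wang and X.~Zhang, ``Score accuracy and the query complexity of diffusion sampling,'' arXiv:2612.27482, 2026.

\bibitem{WY20} Y.~Wu and P.~Yang, ``Optimal estimation of Gaussian mixtures via denoised method of moments,'' \emph{Ann. Statist.}, 2020.

\bibitem{Wy75} A.~D. Wyner, ``The common information of two dependent random variables,'' \emph{IEEE Trans. Inf. Theory}, 1975.

\bibitem{XKV22} Z.~Xiao, K.~Kreis, and A.~Vahdat, ``Tackling the generative learning trilemma with denoising diffusion GANs,'' in \emph{ICLR}, 2022.

\bibitem{XP26} Z.~Xun and E.~Price, ``Query lower bounds for diffusion sampling,'' arXiv:2604.10857, 2026.

\end{thebibliography}

\end{document}
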